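\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{url}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\F}{\mathbb{F}_2}
\newcommand{\Fthree}{\mathbb{F}_3}
\newcommand{\sh}[1]{\langle #1\rangle}

\title{Logic Locking Below the Universal-Circuit Bound:\\
Shallow Circuits under a Sparse Noisy-Parity Assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\raggedbottom
\maketitle

\begin{abstract}
A locked netlist should tell its holder nothing about the design inside it.
The standard way to guarantee this is to fabricate a universal circuit and make
the design its key, which turns $s$ gates into $\Theta(s\log s)$.  Counting the
version space shows that this size is necessary against an unbounded attacker,
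even for designs that only permute their inputs.  This paper shows that it can
be beaten against polynomial-size attackers.  We assume that noisy parities of
constant weight, on certain expanding systems of equations, are
subexponentially hard to distinguish from random.  This is a special case of a
published sparse-LPN conjecture.  Under it, every combinational circuit of size
$s$ and depth $D$ has a lock of size $O(s\log D+s(\log s)^{1-\kappa})$, for a
small constant $\kappa>0$, that hides everything except $s$, $D$ and the port
counts.  The size is $o(s\log s)$ whenever $D=s^{o(1)}$.  The lock stores the
design, encrypted, in its fixed wiring.  The random routes of the signals serve
as the equations of the parity problem, which then supplies part of each
signal's destination at reduced cost.  Unconditional lower bounds complete the
picture: a lock built from multiplexers alone cannot achieve the saving, and
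the $\log D$ term is unavoidable for the ordered interconnect that the
construction uses.  The result is asymptotic and does not give a practical
lock.
\end{abstract}

\section{Introduction}
\label{sec:intro}

\IEEEPARstart{A}{} designer who does not trust a foundry can send it a locked
netlist, which computes the intended function only after a secret key is
loaded~\cite{roy2008}.  Many inexpensive locks have fallen to oracle-guided
attacks~\cite{subramanyan2015}.  The formal treatments that followed ask for a
netlist that reveals nothing about the design, and they obtain one from a
universal circuit~\cite{dicrescenzo2019,beerel2022,masserova2022}.  That
multiplies the size of the design by a logarithm.  The question of this paper
is whether secrecy has to cost that much.

\subsection{The Version Space as a Price}

Thornton measures a lock by its \emph{version space}, the set of keys that the
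attacker's observations have not eliminated~\cite{thornton2026}.  The same
count, taken over designs and before any query, explains the logarithm.  There
are $2^{\Theta(s\log s)}$ designs of size $s$.  A netlist of size $z$ has at
most $2^z$ keys, so it is consistent with at most $2^z$ functions.  If the
netlist is to eliminate no design, then $z=\Omega(s\log s)$.  Valiant's
universal circuit meets this bound~\cite{valiant1976}.

A real attacker has limited time, and a design may leave the version space
without the attacker being able to tell.  It is not obvious how to turn that
into a smaller circuit.  Encrypting the configuration of a universal circuit
shortens the key, but the decrypted bits still drive $\Theta(s\log s)$
switches.  A netlist with $o(s\log s)$ gates does not have enough nets to carry
a description of the design.  Most of that description has to reside in the
fixed wiring, which the foundry sees, and the chip has to use it without ever
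decrypting it.

\subsection{Two Results}

The first result is that this can be done.  Security and
Assumption~\ref{as:lpn} are defined in Section~\ref{sec:model}.

\begin{theorem}[Locking with sublogarithmic overhead]
\label{thm:main}
Under Assumption~\ref{as:lpn} there are a constant $\kappa>0$ and a locking
scheme, secure against polynomial-size attackers, that turns every circuit of
size at most $s$ and depth at most $D\ge2$ into an acyclic combinational
netlist of size
\[
O\bigl(s\log D+s(\log s)^{1-\kappa}\bigr).
\]
\end{theorem}

The overhead is $O((\log s)^{1-\kappa})$ for circuits of polylogarithmic depth,
and it is $o(\log s)$ for depth $s^{o(1)}$.  To our knowledge this is the first
lock with a proof of security, under any assumption, that is asymptotically
smaller than a universal circuit for these classes.

The second result needs no assumption.  It identifies three restrictions under
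which the logarithm returns.

\begin{theorem}[Three lower bounds]
\label{thm:lower}
The following hold.
\begin{enumerate}
\item[(a)] A scheme that locks the permutations of $n$ wires securely against
unbounded attackers needs size $\Omega(n\log n)$.
\item[(b)] The same is true against polynomial-size attackers if every gate of
the lock is a two-way multiplexer selected by a key bit.
\item[(c)] An ordered interconnect of $B$ blocks with $N$ pins each, as defined
in Section~\ref{sec:general}, needs size $\Omega(BN\log B)$ to be secure
against polynomial-size attackers.
\end{enumerate}
\end{theorem}

Under the assumption, Theorem~\ref{thm:main} and part~(a) separate secrecy from
surviving entropy.  A locked permutation from Theorem~\ref{thm:main} is
consistent with only $2^{o(n\log n)}$ of the $n!$ candidates.  Almost all of
the entropy is gone before the first query, yet no efficient attacker can tell
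which of two given candidates was locked.  Part~(b) shows that a switching
fabric, the main component of routing-network locks~\cite{kamali2019}, cannot
do this alone.

Section~\ref{sec:model} gives the model and reviews earlier work.
Section~\ref{sec:shift} builds a small key-controlled shifter.
Section~\ref{sec:router} is the main construction, a lock for permutations, and
Section~\ref{sec:general} extends it to general netlists.
Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:disc}
discusses what remains open.

\section{Locked Netlists and Noisy Parities}
\label{sec:model}

\subsection{The Threat Model}

Gates have fan-in at most two.  The size of a netlist counts its gates and its
ports, including key ports.  Logarithms are to base two, and $s$ is assumed
sufficiently large throughout.

A \emph{locking scheme} is a randomized algorithm running in time polynomial in
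$s$.  It receives a circuit $C$, together with bounds $s$ and $D$ on its size
and depth.  It returns a netlist $L(X,K)$ and a key $K_c$ such that
$L(X,K_c)=C(X)$ for every $X$, on every run.  We treat sampling from an
explicit rational distribution as exact.

A \emph{test} is a circuit that reads the description of a netlist and accepts
or rejects.  Its \emph{advantage} between two distributions is the difference
of its acceptance probabilities, in absolute value.  The scheme is
\emph{secure} if, for any $C_0$ and $C_1$ with the same bounds and port counts,
every test of size $s^{O(1)}$ has advantage $s^{-\omega(1)}$ between their
locked netlists.  This is the indistinguishability requirement
of~\cite{beerel2022}, with the depth bound added to the public data.

A test may have both circuits built into it, so the definition covers an
attacker who also owns an activated chip.  Whatever that attacker can
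efficiently compute from the chip and the true netlist, it can compute from the
chip and the locked netlist of a dummy design.

\subsection{The Hardness Assumption}
\label{sec:assume}

Fix an integer $d$, put $k=d-1$, and let $M=2^\ell$.  A \emph{digit} is an
element of $\F^\ell$.  A \emph{cell} is a pair $(j,c)$, where $0\le j\le k$ is
its level and $c$ is a string of $k$ digits.  A \emph{path} is a pair $(a,b)$
of such strings.  It visits the $d$ cells
\begin{equation}
\bigl(j,\;(b_1,\dots,b_j,a_{j+1},\dots,a_k)\bigr),\qquad 0\le j\le k.
\label{eq:cells}
\end{equation}
These are the paths of a butterfly network of radix $M$.  A collection of $r$
paths is \emph{dense} if together they visit fewer than $0.9\,dr$ cells.  A
list of paths is \emph{expanding} if no sublist of at most $M^{0.01}$ paths is
dense.

\begin{assumption}[Noisy parities on expanding paths]
\label{as:lpn}
There are constants $d\ge100$, $\gamma>0$ and a rational $0<\mu<1/2$ such that
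the following holds for all large $M$ and every expanding list of at most
$M^{d+1}$ paths.  Give each cell an independent uniform bit.  For each path,
report the parity of the bits it visits, flipped independently with probability
$\mu$.  Then no circuit of size $2^{M^\gamma}$ distinguishes the reported
string from a uniform one with advantage above $2^{-M^\gamma}$.
\end{assumption}

This is learning parity with noise (LPN) with constant row weight and constant
noise.  The noise rate may be as close to $1/2$ as one likes, and the number of
equations is at most the $1.03$ power of the number of unknowns.

In an expanding list, any nonempty set of at most $M^{0.01}$ paths visits some
cell exactly once.  Any $M^{0.01}$ of the equations are therefore linearly
independent.  Applebaum, Damg{\aa}rd, Ishai, Nielsen and
Zichron~\cite{adinz2017}, following Alekhnovich~\cite{alekhnovich2003},
conjecture that for constant row weight, constant noise and polynomially many
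rows, security is exponential in the size of the smallest dependent set of
rows.  Assumption~\ref{as:lpn} is a consequence of that conjecture.
Section~\ref{sec:status} discusses its standing.

\subsection{Lineage and Past Results}

Work on universal circuits since Valiant has improved the leading
constant~\cite{liu2021}, and the counting bound leaves nothing else to improve
in their order of growth.  They remain the basis of provable hardware
obfuscation~\cite{abideen2026}.  Private function evaluation is possible with
linearly many public-key operations~\cite{katz2011}, but that is an interactive
protocol and does not produce a small netlist.

Several components below are borrowed.  The shifter adapts the finite network
in OpenAI's work on integer multiplication~\cite{openai2026}, including its
triples, its borrowed scratch wires and its three tensor stages.  We claim no
novelty for it, and we prove the version we need in full.  Sending items to
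random buckets through a butterfly is standard in
routing~\cite{valiantbrebner1981} and in oblivious
sorting~\cite{asharov2020}.  Obtaining stretch from the low entropy of sparse
LPN noise is due to Applebaum, Ishai and Kushilevitz~\cite{aik2008}.  The
cascade in Section~\ref{sec:cascade} is an instance of indistinguishability
amplification~\cite{maurer2009}.

The contribution is the router of Section~\ref{sec:router}.  It evaluates a
noisy-parity generator in the \emph{positions} of the signals, and it does so
cheaply enough that the saving compounds under recursion.

\section{A Key-Controlled Shifter}
\label{sec:shift}

A barrel shifter spends $\ell$ multiplexers per wire to add a secret word to an
$\ell$-bit address.  A netlist that forms linear combinations of its data can
spend less.

\begin{proposition}[Shifter, after~\cite{openai2026}]
\label{prop:shift}
There is a constant $0<\tau<1$ with the following property.  For every $\ell$
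there is a netlist of size $O(2^\ell\ell^\tau)$, with data inputs and outputs
indexed by $\F^\ell$, such that for every $\xi\in\F^\ell$ some key makes it
send each input $z$ to output $z+\xi$.  The netlist and the key are computable
in time $2^{O(\ell)}$.
\end{proposition}

\subsection{Shifts and Their Cost}

Let $m=13^3$.  An \emph{array} is a function from the binary $m\times\ell$
matrices to $\Fthree$.  Each entry is carried on two wires.  Fix a secret
$m\times\ell$ matrix $\xi$.  For a binary $m\times m$ matrix $A$, let $[A]$ be
the operator that translates an array by $A\xi$.  These operators are
$\Fthree$-linear and satisfy $[A][A']=[A+A']$.  In particular they commute, and
each is its own inverse.  The goal is to apply $[I]$.

Suppose $A=pq^{\mathsf T}$ has rank one.  Then $A\xi$ lies in the subspace
$\{p\zeta:\zeta\in\F^{1\times\ell}\}$, which does not depend on $\xi$.  On each
coset of that subspace, $[A]$ is an $\ell$-bit shift by the same word
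$q^{\mathsf T}\xi$.  Call this a \emph{unit shift}.  A general $[A]$ is a
product of $\operatorname{rank}A$ unit shifts, and we call that number its
\emph{cost}.  Entrywise linear combinations of arrays are accounted for
separately.  Shifting $W$ arrays directly costs $Wm$.

\subsection{Shifting Many Arrays Together}

Let $S$ and $T$ range over the $v=286$ three-element subsets of
$\{1,\dots,13\}$.  Let $P_T=tt^{\mathsf T}$ over $\F$, where $t$ is the
indicator vector of $T$.  This is an idempotent of rank one, so $I+P_T$ has
rank $12$.  Call an ordered pair $(S,T)$ \emph{even} if $|S\cap T|$ is even.
For an even pair $P_SP_T=P_TP_S=0$, so $I+P_S+P_T$ has rank $11$.

Put $J_{ST}=|S\cap T|-1$ for even pairs and $J_{ST}=0$ otherwise.  Checking the
four intersection sizes gives, in $\Fthree$,
\begin{equation}
(1-|S\cap T|)+J_{ST}=
\begin{cases}1&S=T,\\0&S\ne T.\end{cases}
\label{eq:identity}
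\end{equation}

Let $\phi(A)$ be the Kronecker product of a $13\times13$ matrix $A$ with two
fixed matrices of the form $P_T$, with $A$ in a fixed one of the three
positions.  The map $\phi$ is additive and preserves rank.  Write
$\sh{A}=[\phi(A)]$.

\begin{lemma}[Shear]
\label{lem:shear}
Given arrays $x_T$ and $y_T$ for every triple and $f_{ST}$ for every even pair,
one can compute
\begin{align*}
x_T'&=\sh{I+P_T}\,x_T,\\
y_T'&=\sh{I+P_T}\bigl(y_T+\sh{P_T}x_T\bigr),\\
f_{ST}'&=\sh{I}\,f_{ST}.
\end{align*}
The cost is $12$ for each $x_T$, $12$ for each $y_T$, $13$ for each $f_{ST}$,
and $182$ in addition.
\end{lemma}

\begin{proof}
Compute each $x_T'$ directly.  Then compute the fourteen arrays
\[
c_0=\sh{I}\sum_T x_T',\qquad c_i=\sh{I}\sum_{T\ni i}x_T'\quad(1\le i\le13),
\]
at cost $14\cdot13=182$.  They give
\[
c_S:=c_0-\sum_{i\in S}c_i=\sum_T(1-|S\cap T|)\,\sh{P_T}x_T .
\]
For each even pair compute, at cost $1+11$,
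\begin{align*}
w_{ST}&=\sh{I+P_S+P_T}\bigl(\sh{P_T}f_{ST}+x_T\bigr)\\
&=\sh{I+P_S}\bigl(f_{ST}+\sh{P_T}x_T\bigr).
\end{align*}
One more unit shift gives $\sh{P_S}w_{ST}-x_T'=f_{ST}'$.  Finally compute, at
cost $12$ for each $S$,
\[
\sh{I+P_S}\Bigl(y_S+c_S-\sum_TJ_{ST}f_{ST}\Bigr)+\sum_TJ_{ST}w_{ST}.
\]
The terms in $f_{ST}$ cancel.  By~\eqref{eq:identity}, what remains is $y_S'$.
\end{proof}

Apart from the additional $182$, each array pays only for a partial shift that
it needs in any case.  The term $\sh{P_T}x_T$ comes free.  Three such terms add
up to one unit shift on both arrays of a pair.

\begin{lemma}[A strict saving]
\label{lem:saving}
There are constants $W$ and $Z$ with $W<Z<Wm$ such that $[I]$ can be applied to
$W$ arrays with $Z$ unit shifts and a constant number of entrywise linear
combinations.
\end{lemma}

\begin{proof}
Take a pair of arrays $(x,y)$ for each of the $v^3$ choices of $(T_1,T_2,T_3)$.
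For that pair let $Q=P_{T_1}\otimes P_{T_2}\otimes P_{T_3}$, and let $E_j$ be
the same product with $P_{T_j}$ replaced by $I+P_{T_j}$.

There are three stages.  In stage $j$, divide the pairs into $v^2$ groups by
fixing the two triples other than $T_j$.  Apply Lemma~\ref{lem:shear} to each
group, with $\phi$ placing its argument in position $j$.  Each of these $3v^2$
applications takes its own further input arrays as the $f_{ST}$.  In stage two,
exchange the roles of $x$ and $y$, and negate $y$ before and after.

Apart from the common factors $[E_j]$, a pair undergoes
\[
y\leftarrow y+[Q]x,\qquad x\leftarrow x-[Q]y,\qquad y\leftarrow y+[Q]x .
\]
Since $[Q]^2$ is the identity, the pair becomes
$[E_1+E_2+E_3]\,(-[Q]y,\,[Q]x)$.  The matrices $Q,E_1,E_2,E_3$ are mutually
annihilating idempotents of ranks $1,12,12,12$.  Hence $I+Q+E_1+E_2+E_3$ has
rank $m-37$, and applying its operator leaves $(-[I]y,\,[I]x)$.  After a swap
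and a sign change both arrays are fully shifted.  Each has cost
$36+(m-37)=m-1$.

Each $f_{ST}$ has received $[\phi(I)]$, where $\phi(I)$ is an idempotent of
rank $13$.  Completing its shift brings its cost to $m$.  With $W$ the total
number of input arrays,
\[
Z=Wm-2v^3+3\cdot182\,v^2=Wm-26v^2 .
\]
Since $W\ge2v^3$, this also exceeds $W$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:shift}]
Let $2^\ell\lambda(\ell)$ be the size of our netlist for shifting $W$ arrays of
length $2^\ell$ by a common word.  For $\ell=1$ use key-controlled swaps.  A
unit shift consists of $2^{(m-1)\ell}$ shifts of length $2^\ell$ by a common
word.  Handle them $W$ at a time, padding the last batch.
Lemma~\ref{lem:saving} gives
\[
\lambda(m\ell)\le\frac ZW\bigl(1+W2^{-(m-1)\ell}\bigr)\lambda(\ell)+O(1).
\]
The product of the rounding factors over $\ell=1,m,m^2,\dots$ converges.  So
$\lambda(\ell)=O(\ell^\tau)$ on powers of $m$, with $\tau=\log_m(Z/W)\in(0,1)$.

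A single array of bits is handled by embedding $\{0,1\}$ in $\Fthree$ and
adding $W-1$ zero arrays.  For general $\ell$, cut the address into fields
according to the base-$m$ expansion of $\ell$ and shift one field at a time.
The sizes are bounded by a geometric sum.  Only the select bits of the swaps
depend on $\xi$, and they form the key.
\end{proof}

\section{Locking a Permutation}
\label{sec:router}

A \emph{router} on $N$ wires is a locking scheme for the circuits that send
each input $u$ to output $\pi(u)$, where $\pi$ is a permutation.  Its running
time and security are measured in terms of $s$.

\begin{theorem}[Router]
\label{thm:router}
Under Assumption~\ref{as:lpn} there is a constant $\kappa>0$ such that, for all
$2\le N\le s^2$, there is a secure router of size $O(N(\log s)^{1-\kappa})$.
\end{theorem}

\subsection{Where the Saving Comes From}

Call each input signal a \emph{token}.  The router scatters the tokens to
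pseudorandom places, and fixed wires take them from there to the outputs that
$\pi$ prescribes.  If the places look independent and uniform, those wires say
nothing about $\pi$.

A place has an address of $d$ digits.  Smaller routers replace $d-1$ of the
digits, one at a time, by fresh random values.  As they do so the token follows
a random path through the cells~\eqref{eq:cells}.  At each cell a shifter adds
a secret word to the remaining digit.  That digit therefore accumulates a
sparse parity, and the equation is the token's own route.  Adding noise makes
the digit pseudorandom even when the route is known.

The noise is particular to each token and needs a router of its own.  Its
entropy, however, is less than a full digit.  We thus obtain $d$ digits for the
price of $d-\delta$, with $\delta>0$, plus the shifters.  The same saving is
then taken inside each of the smaller routers.

\subsection{The Construction}
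\label{sec:construct}

We first build a \emph{basic router}, whose security error is only
polynomially small.

\paragraph{Parameters}
Fix $\mu'\in(\mu,1/2)$ and a rational $\delta>0$ with $H(\mu')\le1-2\delta$,
where $H$ is the binary entropy function.  Put $\eta=\delta/(10d)$ and
$\beta_0=\lceil\log^2s\rceil$, and let $c_0$ be a large constant.  If
$N\le\beta_0^{c_0}$, the basic router is a Bene\v{s} network~\cite{benes1964}
of size $O(N\log N)$.  Its netlist does not depend on $\pi$.

Otherwise let $M=2^\ell$ be the largest power of two with $M^d\beta_0\le N$,
and put
\begin{align*}
\beta&=\lceil N/M^d\rceil, & \beta'&=\lceil(1+\eta)\beta\rceil,\\
h&=\lceil(1-\delta)\ell\rceil, & r_0&=\lceil10(\log s)/\ell\rceil .
\end{align*}
Then $\beta_0\le\beta\le2^d\beta_0$ and $M\ge\frac12\beta_0^{(c_0-1)/d}$.  For
$c_0$ large enough we therefore have
\begin{equation}
\begin{gathered}
\beta'\le M^\eta,\qquad \eta\ell\ge1,\qquad M^d\beta'\le(1+3\eta)N,\\
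M^\gamma\ge\log^3s,\qquad 25\le r_0\le M^{0.01}.
\end{gathered}
\label{eq:params}
\end{equation}
The bound $r_0\ge25$ uses $d\ell\le\log N\le2\log s$.  Note also that
$M^d\le N\le M^{d+1}$.

There are $M^d$ \emph{buckets}, each consisting of $\beta'$ wires called
\emph{slots}.  The address of a bucket is $(z,a)$, where $z$ is a digit and $a$
is a string of $k$ digits.  Fixed wiring places token $u$ in a bucket
$(z_u,a_u)$, with at most $\beta$ tokens in each.  Unused slots carry zero.

\paragraph{A short name for the noise}
Let $e$ be a word of $\ell$ independent bits, each equal to one with
probability $\mu$.  There are at most $2^{(1-2\delta)\ell}$ words of weight at
most $\mu'\ell$, and they carry all but $2^{-\Omega(\ell)}$ of the probability.
Define a public map $g:\{0,1\}^h\to\F^\ell$ by giving each such word $x$ exactly
$\lfloor2^h\Pr[e=x]\rfloor$ preimages, and then assigning the leftover
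arguments arbitrarily.  The rounding loses probability at most
$2^{-\delta\ell}$.  So $e$ can be sampled jointly with a uniform
$i\in\{0,1\}^h$ in such a way that
\begin{equation}
\Pr[e\ne g(i)]\le2^{-\Omega(\ell)}\le1/(4\ell).
\label{eq:couple}
\end{equation}

\paragraph{The random choices}
None of the following depends on $\pi$.
\begin{enumerate}
\item Give each cell $(j,c)$ an independent uniform digit $F(j,c)$.
\item Independently for each token, draw a uniform string $b_u$ of $k$ digits
and an independent pair $(i_u,e_u)$ as in~\eqref{eq:couple}.  The path of $u$
is $(a_u,b_u)$.
\item Call a set of tokens dense if its paths are.  While the unpruned tokens
contain an inclusion-minimal dense set of size at most $r_0$, \emph{prune} the
first such set in a fixed order.
\item Give token $u$ the \emph{destination} $(z_u',b_u)$.  If $u$ is pruned,
$z_u'$ is a fresh uniform digit.  Otherwise
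\begin{equation}
z_u'=z_u+e_u+\sum_{(j,c)\text{ on the path of }u}F(j,c).
\label{eq:dest}
\end{equation}
\item In each bucket, assign the tokens with that destination to distinct
uniformly random slots.  Write $\sigma(u)$ for the slot of $u$.
\end{enumerate}
A token is \emph{regular} if it is unpruned and $e_u=g(i_u)$.  The netlist
delivers every token $u$ to the slot $\sigma(u)$ along one of two lanes.

\paragraph{The main lane}
Regular tokens take the following steps, in which $(z,a)$ denotes the current
bucket.
\begin{enumerate}
\item Add $F(0,a)$ to $z$.
\item Replace the last $h$ bits of the first digit of $a$ by $i_u$.  Then add
to $z$ the value of $g$ on those bits.
\item For $j=1,\dots,k$, replace the $j$th digit of $a$ by the $j$th digit of
$b_u$, and then add $F(j,a)$ to $z$.
\end{enumerate}
Each addition of $F$ uses Proposition~\ref{prop:shift}, with one shifter for
every value of $a$ and every slot position.  The addition of $g$ is fixed
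wiring.  Each replacement uses recursive basic routers, one for every group of
buckets that agree outside the replaced bits.  These routers have
$N_1=M\beta'$ wires in step~3 and $N_2=2^h\beta'$ wires in step~2.  Each is
asked for a permutation that moves its regular tokens to distinct slots of
their next buckets.

The bits $i_u$ are overwritten before $F(1,\cdot)$ is read.  A regular token
therefore reads exactly the cells of its path and arrives
at~\eqref{eq:dest}.  Shifters move whole buckets and preserve slot positions,
so the routers for $j=k$ can put each token in the position that $\sigma$
requires.

\paragraph{The side lane}
Up to $N/\ell$ irregular tokens bypass the main lane.  A
\emph{superconcentrator} is an acyclic graph in which any $r$ inputs can be
joined to any $r$ outputs by vertex-disjoint paths, in some order.  Explicit
ones of linear size exist~\cite{gabber1981}.  The paths are found by maximum
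flow, and key-controlled multiplexers at the vertices realize them.

One superconcentrator gathers the irregular tokens onto $\lfloor N/\ell\rfloor$
wires, and a second spreads those wires to the required slots.  A Bene\v{s}
network between the two corrects the order.  A multiplexer at each final slot
selects the lane.  Since $\log N\le(d+1)\ell$, all of this has size $O(N)$.

\paragraph{The wiring}
Finally, output $\pi(u)$ is connected by a fixed wire to slot $\sigma(u)$.  We
call $\omega=\sigma\circ\pi^{-1}$ the \emph{wiring} of this call.

Three events prevent the construction from working.  For the first, imagine
that every token, regular or not, follows the main lane.
\begin{enumerate}
\item[(F1)] At some step a bucket holds more than $\beta'$ of these imagined
tokens.
\item[(F2)] More than $N/\ell$ tokens are irregular.
\item[(F3)] More than $\beta'$ tokens have the same destination.
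\end{enumerate}
If any of them occurs, the wiring connects output $\pi(u)$ directly to input
$u$, and the recursive routers are asked for the identity.  Failure thus
exposes $\pi$ but never affects correctness.

The whole netlist is a skeleton determined by $N$ and $s$, together with one
wiring for each call that is not a Bene\v{s} network.  Everything else is key.

\subsection{Cost}

\begin{lemma}[Size]
\label{lem:size}
There is a constant $\theta<1$ such that the basic router has size
$O(N(\log N)^\theta\log\log s)$.  It is constructed in time $s^{O(1)}$.
\end{lemma}

\begin{proof}
Let $\rho(N)$ be the size divided by $N$.  By~\eqref{eq:params},
\[
\rho(N)\le(1+3\eta)\bigl(k\rho(N_1)+\rho(N_2)\bigr)+c_1\ell^\tau
\]
for a constant $c_1$.  Here $\log N_1\le(1+\eta)\ell$ and
$\log N_2\le(1-\delta+2\eta)\ell$.  The choice of $\eta$ gives
\[
(1+3\eta)\bigl(k(1+\eta)+1-\delta+2\eta\bigr)\le d-\delta/2 .
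\]
By continuity there is $\theta\in(\tau,1)$ with
\[
(1+3\eta)\bigl(k(1+\eta)^\theta+(1-\delta+2\eta)^\theta\bigr)
\le d^\theta-\delta/4 .
\]
Choose $\Gamma=O(\log\log s)$, at least $4c_1/\delta$, so that
$\rho(N)\le\Gamma(\log N)^\theta$ holds for the Bene\v{s} base cases.
Induction gives
\[
\rho(N)\le\Gamma\ell^\theta(d^\theta-\delta/4)+c_1\ell^\tau
\le\Gamma(d\ell)^\theta\le\Gamma(\log N)^\theta .
\]
Pruning by exhaustive search takes time $N^{O(r_0)}=2^{O(\ell r_0)}=s^{O(1)}$.
The other steps of a call are polynomial, and there are at most $s^3$ calls.
\end{proof}

The inequality $\tau<1$ is essential here.  With barrel shifters the last term
of the recurrence would be linear in $\ell$, and it would consume the saving.

\subsection{Failure Analysis}

Consecutive cells of a path share all but one digit, so the equations are far
from uniformly random.  They do have small dense sets.  The next two lemmas
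show that those sets are few and that the list expands once they are pruned.

\begin{lemma}[Dense sets]
\label{lem:dense}
For $2\le r\le M^{0.01}$, the expected number of minimal dense sets of $r$
tokens is at most $M^{d-0.05dr}$.
\end{lemma}

\begin{proof}
If a dense set splits into two parts with no cell in common, then one part is
dense.  A minimal dense set can therefore be ordered so that each token after
the first shares a cell with an earlier one.  For $i\ge2$ let $t_i\ge1$ be the
number of cells of the $i$th token that earlier tokens visit.  Density means
$\sum_it_i>0.1\,dr$.

For each token and level, record either that the cell is new or the position of
an earlier token that visits it.  There are at most $r^{dr}$ such patterns.
Fix one and choose the tokens in order.

At most $M\beta\le M^2$ tokens have any given starting string $a_u$.  So there
are at most $M^{k+2}$ choices for the first token.  Now condition on the first
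$i-1$ tokens and their paths.  The $i$th token must visit prescribed cells at
$t_i$ levels.  Let $j$ and $j'$ be the first and last of these levels, so that
$j'-j\ge t_i-1$.  The cell at level $j$ fixes the last $k-j$ digits of $a_u$,
which leaves at most $M^{j+2}$ tokens.  The cell at level $j'$ fixes the first
$j'$ digits of $b_u$, an event of probability $M^{-j'}$ for any token not yet
chosen.  The expected number of choices is thus at most $M^{3-t_i}$.

Multiplying, the expected number of sets is at most
\[
r^{dr}M^{k+3r-0.1dr}\le M^{d+3r-0.09dr}\le M^{d-0.05dr},
\]
where the last step uses $d\ge100$.
\end{proof}

\begin{lemma}[Rare events]
\label{lem:rare}
The probability that the unpruned paths are not expanding is at most $s^{-10}$.
The probability that (F1) or (F2) occurs is also at most $s^{-10}$.
\end{lemma}

\begin{proof}
If the unpruned paths are not expanding, they contain a minimal dense set of
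some size $r$ with $r_0<r\le M^{0.01}$.  For $r\ge25$ the bound of
Lemma~\ref{lem:dense} is at most $M^{-r}$.  The sum over $r>r_0$ is at most
$M^{-r_0}\le s^{-10}$.

For (F1), condition on $F$.  The imagined tokens then move independently.  Each
step either permutes the buckets or sends a token to a uniform bucket of its
group.  Hence the expected load of every bucket stays at most $\beta$.  By the
Chernoff bound a given load exceeds $\beta'$ with probability at most
$\exp(-\eta^2\beta/3)=s^{-\omega(1)}$.  There are $O(s^2)$ loads to consider.

For (F2), the Chernoff bound and~\eqref{eq:couple} show that more than
$N/(2\ell)$ tokens have $e_u\ne g(i_u)$ with probability at most
$\exp(-N/(12\ell))$.  Suppose instead that more than $N/(2\ell)$ tokens are
pruned.  Then there are $q=\lceil N/(2\ell r_0)\rceil$ disjoint minimal dense
sets of size at most $r_0$.  No single token is dense, so by
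Lemma~\ref{lem:dense} the expected number of minimal dense sets of these sizes
is at most $\Lambda=2M^{0.9d}$.  Disjoint sets of tokens have independent
paths.  The probability of $q$ disjoint ones is therefore at most
$\Lambda^q/q!$, which is below $2^{-q}$ because $q\ge M^{d-1}$.  All of these
bounds are $s^{-\omega(1)}$.
\end{proof}

\subsection{Secrecy of the Wiring}

Identify a netlist with its list of wirings, and let $R_\pi$ be the
distribution of that list when the basic router locks $\pi$.  We keep the
computational and statistical errors apart, because only the second needs to be
amplified.  For a signed measure $A$ and a test $T$, write $A(T)$ for the mass
of the lists that $T$ accepts, and write $\|A\|_1$ for the total absolute mass.

\begin{lemma}[Secrecy of the basic router]
\label{lem:secret}
Under Assumption~\ref{as:lpn} there is a distribution $U$, depending only on
$N$ and $s$, such that for every $\pi$
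\[
R_\pi-U=A_\pi+B_\pi,
\]
where $\|B_\pi\|_1\le1/s$ and $|A_\pi(T)|\le s^{-\log s}$ for every test $T$ of
size at most $s^{\log s}$.
\end{lemma}

\begin{proof}
Define the \emph{ideal wiring} of a call as follows.  Give its outputs
independent uniform buckets, conditioned on no bucket being chosen more than
$\beta'$ times.  Then give them distinct uniform slots within their buckets.
This distribution is invariant under permuting the outputs.  Let $U$ consist of
independent ideal wirings for all calls.

Pass from $R_\pi$ to $U$ by replacing one wiring at a time, treating every call
after all of its descendants.  Consider the step for one call, and let $\pi'$
be the permutation requested of it.  The wirings of its descendants are already
ideal.  Its own random choices therefore affect the list only through its own
wiring $\omega$.  Those choices are independent of $\pi'$ and of the rest of
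the list, so we may condition on both.  We now change $\omega$ in three moves.

First, disregard (F1) and (F2) when forming $\omega$.  By
Lemma~\ref{lem:rare} this changes the distribution by at most $2s^{-10}$ in the
norm $\|\cdot\|_1$.  The wiring is now an efficiently computable randomized
function of $\pi'$ and the destinations alone.

Second, replace all the digits $z_u'$ by independent uniform digits.  To
measure the effect, condition on the strings $b_u$, which determine the paths
and the pruning.  The choices for which the unpruned paths are not expanding
contribute at most $2s^{-10}$ in norm.  For any other choice, the digits of the
pruned tokens are already uniform.  On the unpruned tokens, each of the $\ell$
bit positions of~\eqref{eq:dest} is an independent copy of the string in
Assumption~\ref{as:lpn}, added to a fixed string.  There are at most
$N\le M^{d+1}$ paths.  The test, combined with the computation of $\omega$, has
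size below $2^{\log^3s}\le2^{M^\gamma}$.  Replacing one bit position at a time
shows that these choices change its acceptance probability by at most
$\ell\,2^{-\log^3s}$.

Third, the destinations are now independent and uniform.  By the Chernoff bound
(F3) has probability at most $s^{-10}$.  Conditioned on its absence, the
distribution of $\sigma$ is invariant under permuting the tokens.  So
$\sigma\circ\pi'^{-1}$ is an ideal wiring, whatever $\pi'$ is.  Imposing this
condition costs at most $2s^{-10}$ in norm.

Let $A_\pi$ be the sum, over all calls, of the changes from the expanding case
of the second move.  Let $B_\pi$ be the sum of all the other changes.  There
are at most $s^3$ calls, and both bounds follow.
\end{proof}

\subsection{Making the Error Negligible}
\label{sec:cascade}

The error $1/s$ comes from dense sets that are too large to search for, a
familiar obstacle in sampling expanders~\cite{kachlon2019}.  Repeating each
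call would destroy the saving of Lemma~\ref{lem:size}.  We repeat only the
outermost one.

\begin{proof}[Proof of Theorem~\ref{thm:router}]
Let $t=\lceil\log\log s\rceil$.  Draw $\pi_1,\dots,\pi_t$ uniformly subject to
$\pi_t\circ\dots\circ\pi_1=\pi$.  Lock each with an independent basic router
and connect the results in series.  By Lemma~\ref{lem:size} the size is
$O(N(\log s)^\theta(\log\log s)^2)$, which is within the claim for
$\kappa=(1-\theta)/2$.

Write $\Delta_i=R_{\pi_i}-U=A_i+B_i$ as in Lemma~\ref{lem:secret}.  The
distribution of the netlist is the average of $\bigotimes_i(U+\Delta_i)$ over
the $\pi_i$.  Expand the product.  A term with at least one factor $U$ involves
at most $t-1$ of the $\pi_i$.  These are independent and uniform, so the
average of that term does not depend on $\pi$.  The only other term is
\[
\bigotimes_{i}\Delta_i=\bigotimes_iB_i+
\sum_{i}\Bigl(\bigotimes_{j<i}B_j\Bigr)\otimes A_i\otimes
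\Bigl(\bigotimes_{j>i}\Delta_j\Bigr).
\]
A polynomial-size test stays polynomial when all coordinates but the $i$th are
fixed, and $\|\Delta_j\|_1\le2$.  On such a test this term is at most
$s^{-t}+t2^ts^{-\log s}$ in absolute value.  The advantage between any two
permutations is at most twice that, which is $s^{-\omega(1)}$.
\end{proof}

\section{Locking a General Netlist}
\label{sec:general}

A single router from all gate outputs to all gate inputs would close
combinational loops.  We instead arrange the gates in blocks and route only
forward.

Consider $B$ blocks in order, each with $N$ sending pins and $N$ receiving
pins.  A \emph{connection pattern} is a partial matching that joins senders to
receivers in later blocks.  An \emph{ordered interconnect} is a locking scheme
for connection patterns, with the senders as inputs and the receivers as
outputs.  Unmatched receivers may carry any value.  Its netlists must have no
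path from a sender of block $i$ to a receiver of block $j\le i$.

\begin{lemma}[Valiant~\cite{valiant1976}]
\label{lem:valiant}
For $N=1$ there is an ordered interconnect of size $O(B\log B)$ whose netlist
does not depend on the pattern.
\end{lemma}

\begin{proof}
Take $B$ to be a power of two and pair consecutive blocks.  A connection inside
a pair uses a direct wire and a multiplexer.  The other connections form a
bipartite multigraph of degree at most two between sending pairs and receiving
pairs.  Split it into two matchings and give each to a copy of the network for
$B/2$.  One two-by-two switch at the senders of each pair, and one at its
receivers, select the copies.  Each level of the recursion has size $O(B)$.
\end{proof}

\begin{lemma}[Interconnect]
\label{lem:inter}
Under Assumption~\ref{as:lpn}, for $2\le B,N\le s^2$ there is a secure ordered
interconnect of size $O\bigl(BN(\log B+(\log s)^{1-\kappa})\bigr)$.
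\end{lemma}

\begin{proof}
A pattern defines a bipartite multigraph of degree at most $N$ between sending
blocks and receiving blocks.  By K\H{o}nig's theorem its edges can be properly
colored with $N$ colors, in polynomial time.  Give each color a copy of the
network of Lemma~\ref{lem:valiant}.  In each block, one router takes the
senders to their colors and another takes the colors to the receivers.

Only the netlists of these $2B$ routers depend on the pattern.  Changing them
one at a time and applying Theorem~\ref{thm:router} proves security.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Replace each fan-out above two by a balanced tree of buffers.  The result has
at most $3s$ ports and gates.  Its gates lie in at most
\[
D'=\min\{3s,\;(D+1)(\lceil\log s\rceil+1)\}
\]
levels, with every wire going forward.  Put $w=\lceil3s/D'\rceil$ and cut each
level into blocks of $w$ gates, padding the last block of the level.  This
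makes at most $2D'$ blocks, and we pad to exactly that number.  Place the input
ports in blocks of $w$ before these, and the output ports in blocks of $w$
after them.  The number $B$ of blocks depends only on the public data, and it
satisfies $B=O(D')$ and $Bw=O(s)$.

Implement each gate as a two-input lookup table with four key bits.  Give each
gate and port two receiving pins and two sending pins.  The wires of the
circuit are now a connection pattern with $N=2w$, which we lock by
Lemma~\ref{lem:inter}.  The netlist is acyclic because the interconnect is
ordered, and it computes $C$ under the correct key.  It depends on $C$ only
through the interconnect, so it is secure.  Finally
$\log B=O(\log D+\log\log s)$, which gives the stated size.
\end{proof}

\section{Where the Logarithm Returns}
\label{sec:lower}

Each part of Theorem~\ref{thm:lower} finds a property that the lock of one
design must have.  Security then forces the lock of another design to have it
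too.  The security parameter $s$ is the number of ports.  Part~(a) is the
classical count.  Part~(b) is a path-length argument in the manner of Pippenger
and Valiant~\cite{pippenger1976}.  Part~(c) carries to netlists the
information-transfer argument that Larsen and Nielsen used for oblivious
memory~\cite{larsen2018}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) The lock of $\pi$ always computes $\pi$ under some key.  An unbounded test
can check this property.  So for every $\pi$, the lock of the identity computes
$\pi$ under some key with probability at least $1/2$.  Some netlist therefore
computes at least $n!/2$ permutations, and it has at least $\log(n!)-1$ key
ports.

(b) Suppose the lock has at most $z$ multiplexers.  Let
$\operatorname{dist}(u,u')$ be the least number of multiplexers on a path from
input $u$ to output $u'$.  Under the correct key for $\pi$ the $n$ signals
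follow disjoint paths, so
\begin{equation}
\sum_u\operatorname{dist}(u,\pi(u))\le z .
\label{eq:dist}
\end{equation}
This can be tested in polynomial time.

In any such netlist an output has at most $n/4$ inputs within distance
$\log n-2$.  Lock the identity and draw $\pi$ uniformly.  By Markov's
inequality, with probability at least $1/2$, at least half of the terms
in~\eqref{eq:dist} exceed $\log n-2$.  If $z<\frac n2(\log n-2)$, then for some
$\pi$ the test~\eqref{eq:dist} has advantage at least $1/2$.

(c) We may discard blocks so that $B$ is a power of two.  Give each pin the
index of its block as its \emph{time}.  Give key ports and constants time zero,
and give each gate the largest time among its inputs.  Since the interconnect
is ordered, time never decreases along a wire.

For a dyadic interval $I$ of blocks, with halves $I_-$ and $I_+$, let $E_I$ be
the set of wires from a time in $I_-$ to a time in $I_+$.  These sets are
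disjoint for distinct $I$.  For $1\le j\le\log B$, consider the pattern that,
in every dyadic interval of length $2^j$, joins all senders of the first half
to all receivers of the second half.

Lock this pattern, take one such interval $I$, and fix the correct key and all
senders outside $I_-$.  Every node with time before $I$ is then constant.  The
receivers in $I_+$ are determined by the values on $E_I$, and they reproduce
$N|I|/2$ arbitrary bits.  Hence $|E_I|\ge N|I|/2$, and
\[
\sum_{|I|=2^j}|E_I|\ge BN/2 .
\]
This inequality can be tested in polynomial time.  By security it holds for the
lock of the empty pattern except with negligible probability.  Some netlist
therefore satisfies it for all $j$ at once.  That netlist has at least
$\frac12BN\log B$ wires, and so its size is at least $\frac14BN\log B$.
\end{proof}

\section{Discussion}
\label{sec:disc}

\subsection{Status of the Assumption}
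\label{sec:status}

Theorem~\ref{thm:main} is conditional.  We do not know how to derive
Assumption~\ref{as:lpn} from LPN with uniformly random sparse equations, or how
to replace it by one-way functions.  Expansion also does not guarantee hardness
in every regime.  B{\l}asiok, Lou, Rosen and Sudan give easy instances on
algebraically constructed expanders of polylogarithmic row
weight~\cite{blasiok2026}.  Our rows have constant weight, and we know of no
attack on them.  The proof uses the assumption only in the second move of
Lemma~\ref{lem:secret}, and only for lists obtained by pruning random paths.

Some hardness assumption is unavoidable.  Whether a netlist computes a given
permutation under some key is a question in the polynomial hierarchy.  If
$\mathrm P=\mathrm{NP}$, the test in the proof of Theorem~\ref{thm:lower}(a)
would be efficient, and the universal-circuit bound would hold for every secure
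lock.

\subsection{Limitations of the Construction}

The constants are enormous.  The shifter has $1-\tau$ of about $10^{-8}$, and
$\kappa$ is smaller still.  No design that could be fabricated would benefit.
We count gates and ports, and we make no claim about wire length or delay.

The key may be as long as the netlist.  Given in addition a pseudorandom
generator with linear-size circuits, the usual remedy applies at the cost of a
constant factor: store the masked key in the netlist and keep only the seed
secret.  As with every lock, a design that can be learned from an activated
chip remains learnable.

\subsection{Scope and What Remains}

For depth $s^{\Omega(1)}$, Theorem~\ref{thm:main} gives nothing beyond the
universal circuit.  Theorem~\ref{thm:lower}(c) shows that a better ordered
interconnect cannot change this, but it does not exclude a lock that
restructures the computation.  For shallow circuits the best possible overhead
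is open.  We know of no superconstant lower bound against polynomial-size
attackers when arbitrary gates are allowed.

\section{Conclusion}

Keeping every design in the version space costs $\Theta(s\log s)$ gates.  Under
a sparse noisy-parity assumption, it costs asymptotically less to make the
designs indistinguishable to an efficient attacker, for all circuits of depth
$s^{o(1)}$.  The smaller lock keeps the design in its wiring and forms linear
combinations of the signals it routes, and switching alone provably cannot
replace that arithmetic.  Under the same assumption, the surviving entropy of a
design can be a vanishing fraction of its description length while the netlist
still hides the design from every efficient attacker.

\end{document}
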